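\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{bm}
\usepackage[round]{natbib}
\usepackage{pgfplots}
\usepackage{hyperref}

\newcommand{\defeq}{\vcentcolon=}
\def\*#1{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Matroid Bases Approximate Every Log-Concave Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that the scaling limits of strongly log-concave discrete distributions are exactly the log-concave measures on $\R^m$, and that uniformly random bases of transversal matroids already produce all of them. In particular, matroids can violate negative association to the largest possible extent.
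\end{abstract}

\section{Introduction}
Let $p$ be a probability distribution on the subsets of a finite set $V$, and let
\begin{align*}
g_p(\*x) \defeq \sum_{S \subseteq V} p(S) \prod_{v \in S} x_v
\end{align*}
be its generating polynomial. For pairwise disjoint sets $A_1,\ldots,A_m \subseteq V$, which we call blocks, the \emph{count vector} of a sample $S \sim p$ is $\*X \defeq (|S \cap A_1|,\ldots,|S \cap A_m|)$.

\begin{definition}[\citealp{gurvits09}]
The distribution $p$ is strongly log-concave (SLC) if $g_p$ and each of its iterated partial derivatives is either zero or log-concave on the positive orthant.
\end{definition}

\begin{definition}
A probability measure $\mu$ on $\R^m$ is log-concave if $\mu(\lambda A + (1-\lambda)B) \geq \mu(A)^{\lambda}\mu(B)^{1-\lambda}$ for all compact sets $A, B$ and all $0 < \lambda < 1$.
\end{definition}

\begin{definition}
A probability measure $\mu$ on $\R^m$ is a scaling limit of a class of discrete distributions if there are count vectors $\*X_n$ of members of the class, vectors $\*b_n \in \R^m$, and numbers $\lambda_n \to \infty$, such that $(\*X_n - \*b_n)/\lambda_n$ converges in law to $\mu$.
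\end{definition}

The two main examples of SLC distributions are strongly Rayleigh measures and uniform distributions on the bases of a matroid \citep{aov21,branden20}. Strongly Rayleigh measures are negatively associated, which means that increasing functions of disjoint blocks are nonpositively correlated \citep{bbl09}. Their count vectors also satisfy a central limit theorem \citep{glp17,ms19}.

How much of this negative dependence survives in the larger class? \citet{robinson19} proposed SLC distributions as models of diversity, and conjectured that they are log-submodular. \citet{gotovos19} refuted this on three elements. For matroids, \citet{sw75} had found a positively correlated pair of elements, and \citet{cw06} showed that such pairs also occur in transversal matroids. These violations are small, and necessarily so: \citet{hsw22} proved that the odds ratio of two elements of a random basis is at most $2$, and gave examples approaching $8/7$. Moreover, every edge of a base polytope exchanges one element for another. One might therefore expect some approximate form of negative dependence between large blocks.

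We show that there is none. At large scales, log-concavity is the only constraint.

\begin{theorem}\label{thm:main}
For a probability measure $\mu$ on $\R^m$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ is log-concave.
\item[(ii)] $\mu$ is a scaling limit of uniform distributions on the bases of transversal matroids.
\item[(iii)] $\mu$ is a scaling limit of SLC distributions.
\end{enumerate}
\end{theorem}

A distribution on sets of one fixed size is trivially log-submodular, so the theorem is unchanged if log-submodularity is added to (iii). The main implication is from (i) to (ii), and we prove it with a polynomial bound.

\begin{theorem}\label{thm:poly}
Let $K$ be a polytope with $\ell$ facets such that $[-1,1]^m \subseteq K \subseteq [-\rho,\rho]^m$, and let $0 < \epsilon < 1$. There are a transversal matroid with $(m\ell\rho/\epsilon)^{O(1)}$ elements, $m$ blocks, a vector $\*b$, and a number $\lambda \geq 1/\epsilon$ with the following property. The count vector $\*X$ of a uniformly random basis can be coupled with a uniformly random point $\*U$ of $K$ so that
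\begin{align*}
\Pr\big( \| (\*X - \*b)/\lambda - \*U \|_\infty > \epsilon \big) \leq \epsilon.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:na}
Let $0 < \epsilon < 1/2$.
\begin{enumerate}
\item[(a)] There is a transversal matroid with $\epsilon^{-O(1)}$ elements, and two increasing events that depend on disjoint blocks of a uniformly random basis, such that both events have probability within $\epsilon$ of $1/2$ and their symmetric difference has probability at most $\epsilon$.
\item[(b)] There is a transversal matroid whose uniform distribution on bases has total variation distance at least $1-\epsilon$ from every negatively associated distribution.
\end{enumerate}
\end{corollary}

For matroids and $m = 1$, the implication from (ii) to (i) follows from an inequality of \citet{stanley81}, which the theory of SLC polynomials extends from regular matroids to all matroids \citep{branden20}. In the other direction, the closest result that we know is that of \citet{huh12}, who realized log-concave sequences, up to a multiple, as multidegrees of irreducible varieties. Our construction uses two classical ideas: expanding the coordinates of a polymatroid into blocks of matroid elements \citep{helgason74}, and the greedy filling of tables behind the Gale--Ryser theorem \citep{gale57,ryser57}.

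We use three standard facts \citep{prekopa73,borell74}. A measure with a log-concave density is log-concave; weak limits of log-concave probability measures are log-concave; and the convolution of a log-concave probability measure with a nondegenerate Gaussian has a log-concave density.

\section{Construction}
The bases of our matroid will record the row and column sums of a table with many rows. We make it slightly favorable to fill each row from left to right. The first and last columns are very wide, so a typical row fills either all of the inner columns or none of them. This lets us prescribe linear relations between the inner column sums. The essential point is that a basis records the sums and not the table. As a result, the deviation from left-to-right filling does not grow with the number of rows.

Fix $K$ and $\epsilon$ as in Theorem \ref{thm:poly}, and write $K = \{\*x : \langle \*a_t, \*x \rangle \leq 1,\ 1 \leq t \leq \ell\}$. The entries of each $\*a_t$ lie in $[-1,1]$. Let $T \defeq m + \ell + 1$ and $h \defeq \lceil C m^2 T \rho/\epsilon \rceil$, where $C$ is a sufficiently large absolute constant. All constants hidden by $O(\cdot)$ are absolute and independent of $C$. Without attempting to optimize the exponents, we set
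\begin{align*}
W \defeq h^{14}, \qquad \eta \defeq h^{17}, \qquad L \defeq h^{18}, \qquad k \defeq h^{40}, \qquad N \defeq h^{170}.
\end{align*}

\paragraph{Tables.}
Define $\*v_1,\ldots,\*v_T \in \Z^m$ by
\begin{align*}
\*v_j \defeq -h\*e_j \quad (1 \leq j \leq m), \qquad \*v_{m+t} \defeq \lfloor h \*a_t \rfloor \quad (1 \leq t \leq \ell), \qquad \*v_T \defeq \*0,
\end{align*}
where $\*e_j$ is the $j$-th unit vector and rounding is entrywise. Write $v_{tj}$ for the entries of $\*v_t$, and put $v_{t0} \defeq 0$. Our tables have columns $0,\ldots,T+1$, and $k$ rows of each type $j \in \{0,\ldots,m\}$. A row $i$ of type $j$ has capacities
\begin{align*}
c_{i0} = c_{i,T+1} \defeq W, \qquad c_{it} \defeq 2h + v_{tj} \in [h, 3h] \quad (1 \leq t \leq T).
\end{align*}
The total capacity of column $t$ is $c_t \defeq \sum_i c_{it} \leq h^{55}$. A \emph{table} is an integer array whose $(i,t)$ entry lies in $[0,c_{it}]$. We call $(\*r,\*y)$ \emph{feasible} if some table has row sums $\*r$ and column sums $\*y$. Column $t$ is given the weight
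\begin{align*}
w_t \defeq \frac{(T+1)W + t}{h^{71}} \in [h^{-57}, h^{-56}].
\end{align*}

\paragraph{A product measure.}
Let $\gamma_{it}(r)$ be the entry in column $t$ when $r$ units are placed in row $i$ from left to right, so that
\begin{align*}
\gamma_{i0}(r) + \cdots + \gamma_{it}(r) = \min\{r,\ c_{i0} + \cdots + c_{it}\}.
\end{align*}
Let $\PP$ be the law of the following independent random variables:
\begin{itemize}
\item for each row, $r_i \in \{0,\ldots,\sum_t c_{it}\}$, with $\PP(r_i = r) \propto \prod_t (w_0/w_t)^{\gamma_{it}(r)}$;
\item for $0 \leq t \leq T$, $s_t \in \Z_{\geq 0}$, with $\PP(s_t = s) \propto (w_t/w_{t+1})^s$;
\item for each column, a binomial variable $z_t$ with $c_t - \alpha_t$ trials and success probability $w_t/(1+w_t)$, where $\alpha_t$ is specified in \eqref{eq:bounds} below.
\end{itemize}
With $s_{-1} = s_{T+1} \defeq 0$, define
\begin{align}
y_t \defeq \sum_i \gamma_{it}(r_i) - s_t + s_{t-1}. \label{eq:y}
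\end{align}

The inner capacities of a row sum to at most $h^2$, and $1 \geq w_0/w_t \geq (1+1/W)^{-1}$. Hence $r_i$ takes between $2W$ and $4W$ values, each with unnormalized weight in $[e^{-2},1]$, and each value has probability
\begin{align}
\frac{1}{30W} \leq \PP(r_i = r) \leq \frac{4}{W}. \label{eq:row}
\end{align}
Call row $i$ \emph{low} if $r_i \leq W$, and \emph{high} if $r_i \geq c_{i0} + \cdots + c_{iT}$. By \eqref{eq:row}, the probability $\pi_j$ that a row of type $j$ is high lies in $[1/30, 29/30]$, and a row is neither low nor high with probability at most $4h^{-12}$.

Let $x_j$ be the number of high rows of type $j$, minus $\lfloor k\pi_j \rfloor$. Put $\*x \defeq (x_1,\ldots,x_m)$ and $\sigma \defeq x_0 + \cdots + x_m$. For $1 \leq t \leq T$, let $\xi_t$ be the sum of $\gamma_{it}(r_i)$ over the rows that are neither low nor high. Then \eqref{eq:y} gives
\begin{align}
y_t - z_t = \bar y_t + 2h\sigma + \langle \*v_t, \*x \rangle + \zeta_t \qquad (1 \leq t \leq T), \label{eq:linear}
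\end{align}
where
\begin{align*}
\bar y_t \defeq \sum_{j=0}^m (2h + v_{tj}) \lfloor k\pi_j \rfloor + \lfloor \EE \xi_t \rfloor \in [0,c_t], \qquad
\zeta_t \defeq \xi_t - \lfloor \EE \xi_t \rfloor - s_t + s_{t-1} - z_t.
\end{align*}
The integers $\bar y_t$ depend only on the laws of the $r_i$, so we may use them to define
\begin{align}
[\alpha_t,\beta_t] \defeq
\begin{cases}
[-h,\ \bar y_t + hL] & \text{if } m < t < T,\\
[\bar y_T - 2L,\ \bar y_T + 2L] & \text{if } t = T,\\
[-h,\ c_t] & \text{otherwise.}
\end{cases} \label{eq:bounds}
\end{align}
Finally, let $\mathcal C$ be the event that $(\*r,\*y)$ is feasible and $\alpha_t \leq y_t - z_t \leq \beta_t$ for every column $t$.

\paragraph{The matroid.}
The ground set is the disjoint union of a set $R_i$ for each row, and two sets $D_t, F_t$ for each column, of sizes
\begin{align*}
|R_i| = N(1+w_0), \qquad |D_t| = c_t - \alpha_t, \qquad |F_t| = N(1+w_t).
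\end{align*}
These are integers, and their sum is at most $h^{212}$. We create the following slots:
\begin{itemize}
\item $c_{it}$ shared slots that accept any element of $R_i \cup D_t$, for each $i$ and $t$;
\item $\beta_t - \alpha_t$ shared slots that accept any element of $D_t \cup F_t$, for each $t$;
\item $N$ private slots for each $R_i$ and each $F_t$, which accept any element of that set.
\end{itemize}
There are at most $h^{56}$ shared slots. Let $M$ be the transversal matroid whose independent sets are the sets that can be matched into distinct slots.

\begin{proposition}\label{prop:law}
Suppose that $\PP(\mathcal C) > 0$. Each basis $B$ of $M$ determines an outcome $(\*r,\*s,\*z) \in \mathcal C$ such that
\begin{align}
|B \cap F_t| = N + \beta_t - (y_t - z_t) \label{eq:count}
\end{align}
for all $t$. If $B$ is uniformly random, the law of this outcome has density $1 + O(1/h)$ with respect to $\PP(\,\cdot \mid \mathcal C)$.
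\end{proposition}

\begin{proof}
For a subset $B$ of the ground set, define $r_i \defeq |B \cap R_i| - N$, $f_t \defeq |B \cap F_t| - N$, and $z_t \defeq |D_t \setminus B|$. Suppose that $B$ is matched onto all the slots. The numbers of shared slots that each $R_i$ occupies in each column form a table with row sums $\*r$; call its column sums $\*y$. We must have $0 \leq f_t \leq \beta_t - \alpha_t$, and counting the slots left for $D_t$ gives
\begin{align*}
c_t - \alpha_t - z_t = (c_t - y_t) + (\beta_t - \alpha_t - f_t),
\end{align*}
that is, $y_t = \beta_t - f_t + z_t$. Conversely, these bounds on $f_t$ together with a table with these sums yield a matching of $B$ onto all the slots. Thus, with $y_t \defeq \beta_t - f_t + z_t$, such a matching exists exactly when $(\*r,\*y)$ is feasible and $\alpha_t \leq y_t - z_t \leq \beta_t$ for all $t$.

Left-to-right filling maximizes every initial sum of every row. Therefore, for feasible $(\*r,\*y)$, the numbers
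\begin{align*}
s_t \defeq \sum_{u \leq t} \Big( \sum_i \gamma_{iu}(r_i) - y_u \Big) \qquad (0 \leq t \leq T)
\end{align*}
are nonnegative, and they are the unique solution of \eqref{eq:y}. So each set that can be matched onto all the slots determines an outcome in $\mathcal C$. The number of sets with a given outcome in $\mathcal C$ is
\begin{align}
\prod_i \binom{N(1+w_0)}{N + r_i} \prod_t \binom{N(1+w_t)}{N + f_t} \binom{c_t - \alpha_t}{z_t}. \label{eq:number}
\end{align}
This is positive, because $\sum_i r_i + \sum_t f_t \leq h^{56}$ and $Nw_t \geq h^{113}$. Since $\mathcal C$ is nonempty, these sets are exactly the bases of $M$.

The same two bounds and the identity
\begin{align*}
\binom{N(1+w)}{N+a} = \binom{N(1+w)}{N} w^a \prod_{u=1}^a \frac{1 - (u-1)/(Nw)}{1 + u/N}
\end{align*}
show that \eqref{eq:number} equals a constant times $1 + O(1/h)$ times
\begin{align*}
\prod_i w_0^{r_i} \prod_t w_t^{-y_t} \prod_t \binom{c_t - \alpha_t}{z_t} w_t^{z_t}.
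\end{align*}
By \eqref{eq:y}, the first two products together equal
\begin{align*}
\prod_i \prod_t (w_0/w_t)^{\gamma_{it}(r_i)} \prod_{t=0}^T (w_t/w_{t+1})^{s_t}.
\end{align*}
The whole expression is therefore proportional to $\PP(\*r,\*s,\*z)$.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $\mathcal G$ be the event that $(\*r,\*y)$ is feasible, $z_t \leq h$ for all $t$, and $|\zeta_t| \leq \eta$ for $1 \leq t \leq T$. Then $\PP(\mathcal G) \geq 1 - he^{-h}$.
\end{proposition}

\begin{proof}
For each applicable $t$, each of the following four statements fails with probability at most $e^{-h}$.
\begin{enumerate}
\item We have $z_t \leq h$. Indeed, $\EE z_t \leq 2h^{55} \cdot h^{-56} \leq 1$, so $\PP(z_t \geq h) \leq 1/h!$.
\item We have $s_t \leq h^{16}$. Indeed, $s_t$ is geometric with ratio $w_t/w_{t+1} \leq 1 - h^{-15}$.
\item We have $|\xi_t - \EE \xi_t| \leq \eta/2$. Indeed, $\xi_t$ is a sum of at most $hk$ independent terms in $[0,3h]$, each nonzero with probability at most $4h^{-12}$. Its variance is at most $36h^{31}$, while $\eta^2 = h^{34}$, so Bernstein's inequality applies.
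\item For $0 \leq t \leq T$, at least $h^{16}$ rows satisfy $r_i = c_{i0} + \cdots + c_{it}$. Indeed, by \eqref{eq:row} the expected number of such rows is at least $h^{26}/30$, so the Chernoff bound applies.
\end{enumerate}
Since $4(T+2) \leq h$, all of them hold with probability at least $1 - he^{-h}$. The first three imply $|\zeta_t| \leq \eta$.

For feasibility, start from the table $\gamma_{it}(r_i)$. For each $0 \leq t \leq T$, choose $s_t$ of the rows in the fourth statement, and in each of them move one unit from column $t$, which is full, to column $t+1$, which is empty. All capacities are positive, so these moves are allowed, and different values of $t$ use different rows. The resulting table has row sums $\*r$ and column sums $\*y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $Q \defeq K \times [-1,1]$ and $\delta \defeq 10m\rho/h$, and consider the two events
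\begin{align*}
\mathcal A_{\pm} \defeq \big\{ (\*x/L,\ \sigma/\eta) \in (1 \pm \delta) Q \big\}.
\end{align*}
We first show that
\begin{align}
\mathcal A_- \cap \mathcal G \ \subseteq\ \mathcal C \cap \mathcal G \ \subseteq\ \mathcal A_+. \label{eq:sandwich}
\end{align}
On $\mathcal G$ we have $-h \leq y_t - z_t \leq c_t$ for all $t$. By \eqref{eq:linear} and \eqref{eq:bounds}, the event $\mathcal C$ then reduces to
\begin{align*}
|2h\sigma + \zeta_T| \leq 2L, \qquad 2h\sigma + \langle \*v_t, \*x \rangle + \zeta_t \leq hL \quad (m < t < T).
\end{align*}
As $L = h\eta$, the first condition follows from $|\sigma| \leq (1-\delta)\eta$, and implies $|\sigma| \leq (1+\delta)\eta$. It also implies
\begin{align}
|2h\sigma + \zeta_t| \leq 2L + 2\eta \leq 3L \qquad (1 \leq t \leq T). \label{eq:small}
\end{align}
Let $\|\*x\|_K \defeq \max_t \langle \*a_t, \*x \rangle$ be the gauge of $K$. Since $\|\*x\|_\infty \leq \rho\|\*x\|_K$, we have
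\begin{align*}
(h - m\rho)\|\*x\|_K \leq \max_{m < t < T} \langle \*v_t, \*x \rangle \leq (h + m\rho)\|\*x\|_K.
\end{align*}
Given \eqref{eq:small}, the remaining conditions therefore follow from $\|\*x\|_K \leq L(h-3)/(h+m\rho)$, and imply $\|\*x\|_K \leq L(h+3)/(h-m\rho)$. Both fractions lie in $[1-\delta,1+\delta]$, which proves \eqref{eq:sandwich}.

Next we show that $(\*x,\sigma)$ is almost uniform on $\mathcal A_+$. The map $(x_0,\ldots,x_m) \mapsto (\*x,\sigma)$ is a bijection of $\Z^{m+1}$, and on $\mathcal A_+$ we have $|x_j| \leq 2m\rho L + 2\eta \leq h^{19}$ for all $j$. The $x_j$ are independent shifted binomial variables with $\pi_j \in [1/30,29/30]$. Taking ratios of consecutive binomial probabilities gives
\begin{align*}
\frac{\PP(x_j = a+1)}{\PP(x_j = a)} = 1 + O\Big( \frac{|a|+1}{k} \Big) \qquad (|a| \leq h^{19}).
\end{align*}
Hence $\PP(x_j = a) = (1 + O(h^{-2}))\,\PP(x_j = 0)$ in this range. All values of $(\*x,\sigma)$ allowed by $\mathcal A_+$ thus have the same probability, up to a factor $1 + O(1/h)$. The range contains the mode of $x_j$, so $\PP(x_j = 0) \geq 1/(2k)$ and $\PP(\mathcal A_-) \geq (2k)^{-(m+1)}$. Since $m \leq \sqrt h$, Proposition \ref{prop:noise} yields
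\begin{align}
\PP(\mathcal G^c) \leq \PP(\mathcal A_-)/h. \label{eq:bad}
\end{align}

Tile $\R^{m+1}$ by congruent boxes centered at the points of the lattice $L^{-1}\Z^m \times \eta^{-1}\Z$. The box at the origin is symmetric and lies in $\delta Q$. So, for either sign, the union of the boxes centered in $(1 \pm \delta)Q$ contains $(1-2\delta)Q$ and is contained in $(1+2\delta)Q$. The volumes of these two bodies differ by a factor $1 + O(m\delta)$, and therefore $\PP(\mathcal A_+ \setminus \mathcal A_-) = O(m\delta)\,\PP(\mathcal A_-)$. Together with \eqref{eq:sandwich} and \eqref{eq:bad}, this shows that $\PP(\mathcal C) > 0$, and that $\PP(\,\cdot \mid \mathcal C)$ is within $O(m\delta)$ of $\PP(\,\cdot \mid \mathcal A_-)$ in total variation. Under the latter measure, a uniform point in the box centered at $(\*x/L,\sigma/\eta)$ is within $O(m\delta)$ in total variation of a uniform point of $Q$.

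By Proposition \ref{prop:law}, we can thus couple a uniformly random basis $B$ with a uniform point $\*U$ of $K$ so that, with probability $1 - O(m\delta)$, the outcome of $B$ lies in $\mathcal C \cap \mathcal G$ and $\|\*x/L - \*U\|_\infty \leq 1/L$. Take $F_1,\ldots,F_m$ as the blocks, and set $b_j \defeq N + \beta_j - \bar y_j$ and $\lambda \defeq hL$. By \eqref{eq:count} and \eqref{eq:linear},
\begin{align*}
\frac{|B \cap F_j| - b_j}{\lambda} = \frac{x_j}{L} - \frac{2h\sigma + \zeta_j}{hL}.
\end{align*}
On the event just described, \eqref{eq:small} shows that this is within $4/h$ of $U_j$. Both $4/h$ and the failure probability $O(m^2\rho/h)$ are at most $\epsilon$ when $C$ is large enough.
\end{proof}

\begin{proposition}\label{prop:all}
Every log-concave probability measure is a scaling limit of uniform distributions on the bases of transversal matroids.
\end{proposition}

\begin{proof}
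The collection of these scaling limits is closed under translations, positive dilations, and deletion of coordinates. By a diagonal argument it is also closed under weak limits. By Theorem \ref{thm:poly}, it contains the uniform measure on every full-dimensional polytope, and hence on every convex body.

The rest is a standard approximation. By convolving with a narrow Gaussian and restricting to a large ball $E$, we may assume that the given measure has density proportional to $e^{-\phi}$ on $E$, where $\phi$ is convex and continuous. For integers $n > \max_E \phi$, the set
\begin{align*}
\big\{ (\*x,\*u) \in E \times \R^n : 0 \leq u_i \leq 1 - \phi(\*x)/n \text{ for all } i \big\}
\end{align*}
is a convex body. The $\*x$-marginal of its uniform measure has density proportional to $(1 - \phi/n)^n$, which converges uniformly to $e^{-\phi}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:na}]
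For (a), apply Theorem \ref{thm:poly} with error $\epsilon/2$ to
\begin{align*}
K = \{ \*x \in \R^2 : |x_1 - x_2| \leq 2,\ |x_1| \leq 6/\epsilon \}.
\end{align*}
The events $\{X_1 \geq b_1\}$ and $\{X_2 \geq b_2\}$ both agree with $\{U_1 \geq 0\}$, unless the coupling fails or $|U_1| \leq 3$. These two exceptions have total probability at most $\epsilon$.

For (b), apply Proposition \ref{prop:all} to the uniform measure on the segment from $\*0$ to $(1,\ldots,1)$ in $\R^m$. Let $p$ be one of the approximating distributions. For $1 \leq a \leq m$, let $\mathcal E_a$ be the event that all $m$ rescaled counts $Y_1,\ldots,Y_m$ lie in $((a-1)/m,\ a/m)$. We can choose $p$ so that $p(\mathcal E_a) \geq 1/m - 1/m^2$ for all $a$. If $q$ is negatively associated and $a < a'$, then
\begin{align*}
q(\mathcal E_a)\, q(\mathcal E_{a'}) \leq \prod_{j=1}^m q(Y_j < a/m) \prod_{j=1}^m q(Y_j \geq a/m) \leq 4^{-m}.
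\end{align*}
So at least $m-1$ of these disjoint events have $q$-probability at most $2^{-m}$. Their union shows that the total variation distance is at least $1 - 2/m - m2^{-m}$, which tends to $1$.
\end{proof}

\section{Converse}
Since the uniform distribution on the bases of a matroid is SLC, it remains to prove that (iii) implies (i) in Theorem \ref{thm:main}.

Call a polynomial indecomposable if it is not a sum of two nonzero polynomials in disjoint sets of variables. We use the following criterion \citep[Theorem 3.2]{alov24}. Let $F$ be homogeneous of degree $d \geq 2$ with nonnegative coefficients. Suppose that all its partial derivatives of order at most $d-2$ are indecomposable, and that those of order $d-2$ are zero or log-concave on the positive orthant. Then every iterated derivative of $F$ in nonnegative directions is zero or log-concave there. Recall also that a nonzero quadratic form with nonnegative coefficients is log-concave on the positive orthant exactly when its Hessian has one positive eigenvalue.

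For a function $u$ on $\Z^m$, write $\Delta_i u(\*a) \defeq u(\*a + \*e_i) - u(\*a)$.

\begin{proposition}\label{prop:hessian}
Let $\*X$ be a count vector of an SLC distribution $p$, and let $u(\*a) \defeq \log \Pr(\*X = \*a)$. If $u$ is finite at $\*a$, $\*a + \*e_i$, and $\*a + \*e_i + \*e_j$ for all $i,j$, then the matrix $[\Delta_i \Delta_j u(\*a)]$ is negative semidefinite.
\end{proposition}

\begin{proof}
We first show that every iterated derivative $G$ of $g_p$ in nonnegative directions satisfies
\begin{align}
G\, \nabla^2 G \preceq \nabla G\, \nabla G^\top \label{eq:clc}
\end{align}
on the closed orthant. By continuity it suffices to consider a positive point $\*x$. Put $d \defeq |V| + 2$ and, following the scaled homogenization of \citet{robinson19}, let
\begin{align*}
F(t,\*y) \defeq \sum_{S \subseteq V} \partial^S g_p(\*x)\, \frac{t^{d-|S|}}{(d-|S|)!} \prod_{v \in S} y_v.
\end{align*}
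The sets $S$ with $\partial^S g_p(\*x) > 0$ form a downward closed family. Hence, in any partial derivative of $F$ of degree at least two, each variable $y_v$ that occurs shares a monomial with $t$. All these derivatives are therefore indecomposable.

Suppose that $G \neq 0$ is obtained from $g_p$ by $n$ differentiations. Applying the same differentiations to $F$ in the variables $\*y$, followed by $\partial_t^{d-n-2}$, gives a quadratic form with Hessian
\begin{align*}
\begin{bmatrix}
G(\*x) & \nabla G(\*x)^\top \\[0.3em]
\nabla G(\*x) & \nabla^2 G(\*x)
\end{bmatrix}.
\end{align*}
By taking a Schur complement, we see that this matrix has one positive eigenvalue exactly when \eqref{eq:clc} holds at $\*x$. For coordinate directions this is true because $p$ is SLC. The criterion then gives it for all nonnegative directions.

Now differentiate $g_p$ exactly $a_j$ times along the indicator vector of $A_j$, for each $j$, and evaluate at the point that is $0$ on the blocks and $1$ elsewhere. The result is $f(\*a) \defeq a_1! \cdots a_m! \Pr(\*X = \*a)$. By \eqref{eq:clc}, the matrix with entries
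\begin{align*}
\kappa_{ij} \defeq 1 - \frac{f(\*a)\, f(\*a + \*e_i + \*e_j)}{f(\*a + \*e_i)\, f(\*a + \*e_j)}
\end{align*}
is positive semidefinite. Its diagonal entries are less than $1$, so $|\kappa_{ij}| < 1$ for all $i,j$. Thus
\begin{align*}
\Delta_i \Delta_j \log f(\*a) = \log(1 - \kappa_{ij}) = -\sum_{n \geq 1} \frac{\kappa_{ij}^n}{n},
\end{align*}
and these entries form a negative semidefinite matrix by the Schur product theorem. Passing from $\log f$ to $u$ subtracts a diagonal matrix with positive entries $\log((a_i+2)/(a_i+1))$.
\end{proof}

\begin{proposition}\label{prop:converse}
Every scaling limit of SLC distributions is log-concave.
\end{proposition}

\begin{proof}
Suppose that $(\*X_n - \*b_n)/\lambda_n$ converges in law to $\mu$, and fix $\tau > 0$. Add $\lceil 4\tau\lambda_n^2 \rceil$ new elements to each block, and include each of them independently with probability $1/2$. This multiplies the generating polynomial by linear factors in new variables, so the distribution remains SLC. Its count vector is $\*X_n + \*Z_n$, where $\*Z_n$ is independent of $\*X_n$ and has independent binomial coordinates.

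Let $\varphi$ be the density of the centered Gaussian with covariance $\tau I$, and write $\hat{\*a} \defeq (\*a - \*b_n - \EE \*Z_n)/\lambda_n$. The local limit theorem for the binomial distribution gives, uniformly in $\*a \in \Z^m$,
\begin{align*}
\lambda_n^m \Pr(\*X_n + \*Z_n = \*a) = \EE\, \varphi\big( \hat{\*a} - (\*X_n - \*b_n)/\lambda_n \big) + o(1).
\end{align*}
As $\varphi$ is bounded and Lipschitz, the right side is $(\mu * \varphi)(\hat{\*a}) + o(1)$, uniformly for $\hat{\*a}$ in a compact set. The function $\mu * \varphi$ is smooth and positive. So, if $u_n(\*a)$ is the logarithm of the left side and $u \defeq \log(\mu * \varphi)$, then $u_n(\*a) - u(\hat{\*a}) \to 0$ uniformly for $\hat{\*a}$ in a compact set.

Let $\psi \geq 0$ be smooth with compact support, and let $\*\theta \in \R^m$. For large $n$, Proposition \ref{prop:hessian} gives
\begin{align*}
\lambda_n^{2-m} \sum_{\*a} \psi(\hat{\*a}) \sum_{i,j} \theta_i \theta_j\, \Delta_i \Delta_j u_n(\*a) \leq 0.
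\end{align*}
After two summations by parts, the left side converges to $\int u\, \partial_{\*\theta}^2 \psi = \int \psi\, \partial_{\*\theta}^2 u$. Hence $u$ is concave, and $\mu * \varphi$ is a log-concave density. Letting $\tau \to 0$ shows that $\mu$ is log-concave.
\end{proof}

Propositions \ref{prop:all} and \ref{prop:converse} together prove Theorem \ref{thm:main}.

\section{Illustration}
The mechanism is already visible for tables of zeros and ones with no bounds on the column sums. Take $k$ rows, columns $1,\ldots,T$, and a rational number $0 < q < 1$. Consider the transversal matroid on sets $R_i$ and $F_t$ of sizes
\begin{align}
|R_i| = 2N, \qquad |F_t| = N(1 + q^{1-t}), \label{eq:family}
\end{align}
where each set has $N$ private slots, and each pair $R_i, F_t$ shares one slot.

Let $N \to \infty$ through values for which these sizes are integers. The computation in Proposition \ref{prop:law} then describes a random basis by independent row sums $r_i \in \{0,\ldots,T\}$, with weights $q^{r_i(r_i-1)/2}$, and $T-1$ geometric variables of ratio $q$, all conditioned on feasibility. As $k \to \infty$, the probability of feasibility tends to $1$, by the argument in Proposition \ref{prop:noise}. Up to an error that is bounded in probability, $|B \cap F_t| - N$ is thus the number of rows with $r_i < t$. In other words, the counts trace out an empirical distribution function.

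Applying the central limit theorem and then letting $q \to 1$, we obtain as a scaling limit a Brownian bridge observed at the times $t/(T+1)$. The correlation between its coordinates $s < t$ is
\begin{align*}
\sqrt{\frac{s\,(T+1-t)}{t\,(T+1-s)}}.
\end{align*}
Every pair of these disjoint blocks is positively correlated in the limit, as shown in Figure \ref{fig:bridge}. For even $T$, the two middle blocks have correlation $T/(T+2)$.

\begin{figure}[tb]
\centering
\begin{tikzpicture}
\begin{axis}[
width=4.5in, height=2.7in,
xmin=0, xmax=21, ymin=-0.25, ymax=1,
xtick={1,5,10,15,20},
xlabel={$t$}, ylabel={correlation with block $10$},
axis on top
]
\fill[black!12] (axis cs:0,-0.25) rectangle (axis cs:21,0);
\addplot[only marks, mark=*, domain=1:9, samples=9] {sqrt(11*x/(10*(21-x)))};
\addplot[only marks, mark=*, domain=11:20, samples=10] {sqrt(10*(21-x)/(11*x))};
\end{axis}
\end{tikzpicture}
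\caption{Correlation between the counts of $F_{10}$ and $F_t$ in the scaling limit of the family \eqref{eq:family} with $T = 20$. Negative association would confine every point to the shaded region.}
\label{fig:bridge}
\end{figure}

\end{document}
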